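# On the Existence of Consistent Estimators for Integral Functionals of a Density and Its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which integral functionals of a density on $\mathbb R^d$ and its derivatives up to order $m\ge1$ can be estimated consistently without knowledge of the tails of the density. The integrand is any continuous function, the density has bounded derivatives up to order $m$, and the integral converges absolutely. A consistent estimator exists if and only if, among densities with bounded derivatives, integrability of a truncated quasiconvex envelope of the absolute integrand implies integrability of the integrand. A kernel plug-in estimator with data-driven truncation is then strongly consistent. If $d=1$ or $m=1$, the truncation levels can be fixed in advance. For all other $d$ and $m$ there is an estimable functional for which every nonrandom sequence of levels tending to infinity fails. The criterion extends to densities in $W^{m,p}$, $p>d$, for integrands of growth at most $p$ in the highest derivative.

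**2020 Mathematics Subject Classification.** Primary 62G05, 62G20; Secondary 62G07, 49J45.

**Key words and phrases.** Integral functional, universal consistency, plug-in estimator, quasiconvexity, Fisher information.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with an unknown density $f$. We study the estimation of

$$I(f)=\int_{\{f>0\}}\varphi\big(x,f(x),Df(x),\dots,D^mf(x)\big)\,dx,\qquad m\ge1. \tag{1}$$

The continuous function $\varphi$ may be unbounded as $|x|\to\infty$ or, as for Fisher information, as $f\to0$. The natural procedure replaces $f$ by the Rosenblatt–Parzen estimator

$$\widehat f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big) \tag{2}$$

and discards the region where this is unreliable:

$$I(\widehat f_n,s)=\int_{\{|x|\le s,\ \widehat f_n(x)\ge1/s\}}\varphi\big(x,\widehat f_n(x),\dots,D^m\widehat f_n(x)\big)\,dx. \tag{3}$$

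Truncated estimators of Fisher information go back to Bhattacharya (1967) and Dmitriev and Tarasenko (1973), and were refined by Cao et al. (2020). Nadaraya and Sokhadze (2014) consider general $\varphi$ for $d=1$. They assume power bounds on the derivatives of $\varphi$ and, for singular $\varphi$, a known lower envelope for $f$. Optimal rates for regular functionals on smoothness balls are given by Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1997).

Consistency without tail assumptions is known for particular classes of functionals. Donoho (1988) treats lower semicontinuous functionals, including Fisher information, and Antos and Kontoyiannis (2001) treat discrete distributions. Devroye and Györfi (2021) raise the question for the entropy of an arbitrary density. That case, $m=0$, is not considered here.

Our aim is to decide, for every continuous $\varphi$, whether (1) has a consistent estimator at all. Theorem 3.1 gives a necessary and sufficient condition for densities with $m$ bounded derivatives, with no growth restriction on $\varphi$. The condition involves quasiconvexity in the sense of Morrey (1952) and Meyers (1965). When it holds, (3) is strongly consistent for a suitable data-driven $s$. When it fails, no estimator can even keep its error within a fixed bound with probability tending to one at each density. It can fail for a polynomial in $f'$, and it can fail under the hypotheses stated by Nadaraya and Sokhadze.

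Theorem 3.2 shows that nonrandom levels suffice for all estimable functionals exactly when $\min(d,m)=1$. Theorem 3.3 allows unbounded highest derivatives under a growth condition. We do not study rates, and our data-driven rule is an existence construction rather than a numerical method.

Several tools are borrowed. The link between consistency and Baire category goes back to Le Cam and Schwartz (1960), and minimization over a confidence set to Donoho (1988). Lemma 3.2 is a version of classical relaxation results (see Dacorogna (2008)). The main step is Lemma 3.3, which derives convergence of integrals from their mere finiteness. It is modelled on Krasnosel'skii's (1964) continuity theorem for superposition operators. His argument cuts and pastes functions on measurable sets, which is not possible when derivatives are present. We use the rate of convergence of $\widehat f_n$ to paste smoothly at negligible cost.

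## 2 Preliminaries

Write $z=(x,u,\xi)$, where $u=(u_0,\dots,u_{m-1})$, and $u_k$ and $\xi$ are symmetric tensors of orders $k$ and $m$. For a tensor $\zeta$ of order $m$, put $z+\zeta=(x,u,\xi+\zeta)$. An *integrand* is a continuous real function on $Z=\{z:u_0>0\}$.

For $g\in W^{m,\infty}(\mathbb R^d)$ put
$$\|g\|_m=\max_{k\le m}\|D^kg\|_\infty,\qquad jg(x)=(x,g(x),\dots,D^mg(x)).$$
Where $g(x)>0$, let $\theta[g](x)=\theta(jg(x))$ and $r_g(x)=\max\{|x|,1/g(x)\}$. Elsewhere let $\theta[g]=0$ and $r_g=\infty$. The domain of integration in (3) is thus $\{r_{\widehat f_n}\le s\}$.

**Assumption (φ).** $\varphi$ and $\psi$ are integrands with $|\varphi|\le\psi$.

**Assumption (f).** $\mathcal F$ is either the class $\mathcal W$ of all densities in $W^{m,\infty}(\mathbb R^d)$, or its subclass $\mathcal C$ of positive $C^m$ densities. The unknown density belongs to
$$\mathcal F_\psi=\Big\{f\in\mathcal F:\int\psi[f]<\infty\Big\}.$$

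The basic choice is $\psi=|\varphi|$, which says only that (1) converges absolutely. Larger $\psi$ express side conditions, such as finite moments or integrable derivatives. No bound on $\|f\|_m$ or $\int\psi[f]$ is assumed known.

**Assumption (k).** $K$ is a $C^{m+1}$ probability density supported in the unit ball.

**Assumption (h).** $h_n=n^{-\beta}$ with $0<\beta<1/(2m+d)$.

For an integrand $\theta\ge0$, a number $0<N<\infty$ and $Y=(0,1)^d$, define the truncated quasiconvex envelope

$$Q_N\theta(z)=\inf\Big\{\int_Y\theta\big(z+D^mw(y)\big)\,dy:\ w\in C_c^\infty(Y),\ \|D^mw\|_\infty\le N\Big\}. \tag{4}$$

It is continuous, being the infimum of a locally equicontinuous family. It is nonincreasing in $N$ and satisfies $0\le Q_N\theta\le\theta$. Also $Q_N(a\theta)=aQ_N\theta$ for $a=a(x,u)\ge0$. By scaling and mollification,

$$|B|\,Q_N\theta(z)\le\int_B\theta(z+D^mv) \tag{5}$$

whenever $v\in W^{m,\infty}$ has compact support in the interior of a cube $B$ and $\|D^mv\|_\infty\le N$.

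The truncated convex envelope $\operatorname{co}_N\theta(z)$ is the infimum of $\int\theta(z+\zeta)\,\nu(d\zeta)$ over probability measures $\nu$ with mean zero on $\{|\zeta|\le N\}$.

We use the interpolation inequality

$$\|D^kv\|_p\le C\|v\|_p^{1-k/m}\|D^mv\|_p^{k/m},\qquad 0\le k\le m,\quad 1\le p\le\infty. \tag{6}$$

Fix $0<\gamma<\min\{\beta,(1-\beta(2m+d))/2\}$ and put
$$\varepsilon_n=n^{-\gamma},\qquad\delta_n=\varepsilon_n^{1/m},\qquad\ell_n=\delta_n^{1/2}.$$
For $s\ge1$, let $Z_s$ be the compact set on which $u_0\ge1/s$ and all of $|x|,|u_k|,|\xi|$ are at most $s$. Let $\Gamma(s)=1+\max_{Z_s}\psi$, and let $\omega_s$ be the modulus of continuity of $\psi$ on $Z_s$. A nonrandom sequence $s_n\to\infty$ is called *slow* if

$$s_n^{d+1}\ell_n\Gamma(4s_n)+s_n^d\,\omega_{4s_n}(\ell_n)\to0. \tag{7}$$

Slow sequences exist, since this expression tends to zero for each fixed $s$. They do not depend on $f$.

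We say that functions $g_n\in W^{m,\infty}$ *approximate* $f$ if $\sup_n\|g_n\|_m<\infty$, $\|g_n-f\|_\infty=O(\varepsilon_n)$, and $D^mg_n\to D^mf$ in measure on bounded sets. When $\mathcal F=\mathcal C$ we also require $g_n\in C^m$. The compact sets $E_R=\{r_f\le R\}$ exhaust $\{f>0\}$. If $g_n$ approximate $f$, then (6) and bounded convergence give, for each $R$,

$$\varphi[g_n]\to\varphi[f]\ \text{ in }L^1(E_R),\qquad E_{R/2}\subset\{r_{g_n}\le R\}\subset E_{2R}\ \text{ for large }n. \tag{8}$$

Finally, put $K_h=h^{-d}K(\cdot/h)$ and $f_n=\mathbb E\widehat f_n=K_{h_n}*f$.

## 3 Results

Assumptions (φ), (f), (k) and (h) hold throughout, except that Theorem 3.3 uses a different class $\mathcal F$.

**Lemma 3.1.** *With probability 1, for all large $n$,*

$$\max_{k\le m}\|D^k(\widehat f_n-f_n)\|_\infty\le\varepsilon_n,\qquad\|\widehat f_n-f\|_\infty<\varepsilon_n. \tag{9}$$

*In particular, $\widehat f_n$ approximate $f$ with probability 1.*

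**Lemma 3.2.** *Let $\theta\ge0$ be an integrand and $g\in\mathcal F$.*

(i) *If $g_k\to g$ uniformly and $\|g_k\|_m,\|g\|_m\le M$, then $\int Q_{2M+1}\theta[g]\le\liminf_k\int\theta[g_k]$.*

(ii) *Let $B\subset\{g>0\}$ be a closed cube and $N,\eta>0$. There are $w_k\in C_c^\infty(\operatorname{int}B)$ with $\int w_k=0$, $|w_k|\le g/2$, $\|w_k\|_m\le N+1$, $\|w_k\|_\infty\to0$ and*
$$\int_B\theta[g+w_k]\le\int_BQ_N\theta[g]+\eta.$$

(iii) *If $d=1$ or $m=1$, then $Q_{N+1}\theta\le\operatorname{co}_N\theta\le Q_N\theta$.*

The decisive condition is the following.

**Condition (Q).** *For every $g\in\mathcal F$ and every finite $N$,*
$$\int Q_N\psi[g]<\infty\quad\Longrightarrow\quad\int|\varphi[g]|<\infty.$$

**Lemma 3.3.** *Assume (Q). Let $s_n$ be slow, let $g_n$ approximate $f\in\mathcal F_\psi$, and suppose that for some $N$*

$$\lim_{R\to\infty}\limsup_{n\to\infty}\int_{\{R<r_{g_n}\le2s_n\}}Q_N\psi[g_n]=0. \tag{10}$$

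*Then $\mathbf 1\{r_{g_n}\le s_n\}\,\varphi[g_n]\to\varphi[f]$ in $L^1(\mathbb R^d)$.*

**Lemma 3.4.** *There are estimators $g_n$ with values in $\mathcal F$ such that, for every $f\in\mathcal F_\psi$, with probability 1 they approximate $f$ and satisfy (10) for some $N$ and every sequence $s_n$.*

**Theorem 3.1.** *Each of the following statements is equivalent to (Q).*

(A) *There are estimators $T_n$ such that $T_n\to I(f)$ in probability for every $f\in\mathcal F_\psi$.*

(B) *There are estimators $T_n$ and a constant $L<\infty$ such that, for every $f\in\mathcal F_\psi$,*
$$\liminf_n\mathbb P_f\{|T_n-I(f)|\le L\}>1/2.$$

(C) *There are statistics $\widehat s_n$ such that, for every $f\in\mathcal F_\psi$, with probability 1 we have $\widehat s_n\to\infty$ and*

$$\int\Big|\mathbf 1\{r_{\widehat f_n}\le\widehat s_n\}\,\varphi[\widehat f_n]-\varphi[f]\Big|\,dx\to0. \tag{11}$$

*In particular, (11) gives $I(\widehat f_n,\widehat s_n)\to I(f)$.*

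**Remark 3.1.** For $\mathcal F=\mathcal C$, relation (11) allows us to integrate only over the largest centered ball contained in the truncation set. For $d=1$ this gives the usual estimator on a symmetric interval, with its length chosen from the data.

**Theorem 3.2.** (i) *Let $d=1$ or $m=1$. Then $Q_N$ can be replaced by $\operatorname{co}_N$ in (Q). If (Q) holds, then (C) holds with $\widehat s_n=s_n$ for every slow sequence.*

(ii) *Let $d,m\ge2$. Define the quadratic form $\mu$ by*
$$\mu(D^mg)=\partial_1^mg\cdot\partial_1^{m-2}\partial_2^2g-(\partial_1^{m-1}\partial_2g)^2,$$
*and let $\varphi=\psi=(\mu(\xi)-1)_+^3$. Then (Q) holds. Nevertheless, for every nonrandom sequence $s_n\to\infty$ there is an infinitely differentiable $f\in\mathcal C$ with $I(f)=0$ such that $I(\widehat f_n,s_n)\to\infty$ with probability 1 along a nonrandom subsequence.*

If all weights are required, the criterion becomes pointwise: quasiconvexity up to a constant factor.

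**Corollary 3.1.** *Let $F(\xi)$ be continuous. Statement (A) holds for $\varphi=a(x,u)F(\xi)$ and $\psi=|\varphi|$ for every continuous $a$ if and only if for every $N$ there is $C_N$ with*

$$|F(\xi)|\le C_N\,Q_N|F|(\xi),\qquad|\xi|\le N. \tag{12}$$

**Theorem 3.3.** *Let $d<p<\infty$ and let $\mathcal F$ be the class of all densities in $W^{m,p}(\mathbb R^d)$. Suppose that, for a continuous function $c$,*

$$|\xi|^p\le\psi(x,u,\xi)\le c(x,u)(1+|\xi|^p). \tag{13}$$

*Then Theorem 3.1 holds with $Q_N\psi$ in (Q) replaced by the quasiconvex envelope $Q_\infty\psi=\inf_NQ_N\psi$.*

**Remark 3.2.** The lower bound in (13) is no restriction, because adding $|\xi|^p$ to $\psi$ does not change $\mathcal F_\psi$.

## 4 Proofs

*Proof of Lemma 3.1.* Write $h=h_n$ and $\pi(x)=\mathbb P\{|X_1-x|\le h\}$. Then $\pi\le Ch^d$ and $\int\pi\le Ch^d$. For an integer $q>d/2$ and $k\le m+1$, Rosenthal's inequality gives
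$$\mathbb E\|D^k(\widehat f_n-f_n)\|_{2q}^{2q}\le\frac{C}{(nh^{d+k})^{2q}}\int\big[(n\pi)^q+n\pi\big]\le C(nh^{d+2k})^{-q}.$$
The scaled Sobolev inequality $\|v\|_\infty^{2q}\le Ch^{-d}(\|v\|_{2q}^{2q}+h^{2q}\|Dv\|_{2q}^{2q})$ now yields
$$\mathbb P\{\|\widehat f_n-f_n\|_m>\varepsilon_n/2\}\le Ch^{-d}(nh^{d+2m}\varepsilon_n^2)^{-q}.$$
This is summable for large $q$. Since $\|f_n-f\|_\infty\le Ch=o(\varepsilon_n)$, the Borel–Cantelli lemma proves (9). Finally, $\|f_n\|_m\le\|f\|_m$ and $D^mf_n\to D^mf$ almost everywhere. □

*Proof of Lemma 3.2.* Divide a closed cube $B\subset\{g>0\}$ into $2^{ld}$ equal cubes $P$. Let $z_P$ be the mean of $jg$ over $P$, and let $z^l$ be the step function with these values. The function
$$\Omega(z,z')=\max_{|\zeta|\le N}|\theta(z+\zeta)-\theta(z'+\zeta)|$$
is continuous, vanishes on the diagonal and dominates $|Q_N\theta(z)-Q_N\theta(z')|$. Since $z^l\to jg$ almost everywhere, bounded convergence gives
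$$e_l:=\int_B\Omega(z^l,jg)\to0.$$

(i) Take $N=2M+1$. Let $0\le\chi\le1$ be smooth, supported in the union of the interiors of the cubes $P$, and equal to 1 on an open set of measure at least $(1-2^{-l})|B|$. Put $v_k=\chi(g_k-g)$.

By (6), the derivatives of $g_k-g$ of order less than $m$ tend to zero uniformly. Hence $\|D^mv_k\|_\infty\le N$ for large $k$. Applying (5) on each $P$ gives
$$\int_BQ_N\theta[g]\le2e_l+\int_B\theta(jg+D^mv_k).$$
On the open set where $\chi=1$, the difference between $jg+D^mv_k$ and $jg_k$ tends to zero uniformly. The last integral is therefore at most $\int_B\theta[g_k]+C2^{-l}+o(1)$, with $C$ independent of $l$. Let $k\to\infty$, then $l\to\infty$, and sum over nonoverlapping cubes $B$ whose union is $\{g>0\}$.

(ii) For each $P$ choose $w_P$ attaining (4) at $z_P$ to within $2^{-l}$. Divide $P$ into $k^d$ equal cubes $x_0+tY$ and place $t^mw_P((x-x_0)/t)$ on each. The sum $v_k$ of all these functions satisfies $\|D^mv_k\|_\infty\le N$, and its lower derivatives tend to zero uniformly. Moreover,
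$$\int_B\theta(jg+D^mv_k)\le\int_BQ_N\theta[g]+2e_l+2^{-l}|B|.$$
Put $w_k=v_k-b\int v_k$, where $b\in C_c^\infty(\operatorname{int}B)$ has integral 1. The difference between $j(g+w_k)$ and $jg+D^mv_k$ tends to zero uniformly. By bounded convergence, it suffices to fix $l$ large and discard finitely many $k$.

(iii) The distribution of $D^mw$ on $Y$ has mean zero, so $\operatorname{co}_N\theta\le Q_N\theta$. For the other inequality it suffices, by approximation, to consider measures $\nu=\sum_i\lambda_i\delta_{\zeta_i}$ with finitely many atoms.

We claim that for each $\eta>0$ there is $w\in C_c^\infty(Y)$ with two properties: $D^mw$ stays within $\eta$ of the convex hull of the atoms, and $D^mw=\zeta_i$ on disjoint open sets of measures at least $\lambda_i-\eta$. This claim gives the inequality.

Suppose there are two atoms. Since their mean is zero and $\min(d,m)=1$, they have the form $t_1e^{\otimes m},t_2e^{\otimes m}$ for a unit vector $e$. Mollify the 1-periodic function that takes the values $t_1,t_2$ on intervals of lengths $\lambda_1,\lambda_2$. The result has mean zero, so it equals $\phi^{(m)}$ for a smooth periodic $\phi$. Take $w=\chi(y)k^{-m}\phi(ke\cdot y)$, where the cutoff $0\le\chi\le1$ equals 1 on most of $Y$ and $k$ is large.

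For more atoms, merge two into their barycenter and use induction. Nearly fill the open set assigned to the barycenter with finitely many cubes, and add a rescaled two-atom function on each. □

*Proof of Lemma 3.3.* Put $A_n(R)=\{R<r_{g_n}\le s_n\}$. By (8), it suffices to prove

$$\lim_{R\to\infty}\limsup_n\int_{A_n(R)}|\varphi[g_n]|=0. \tag{14}$$

Suppose instead that the upper limit exceeds some $2\eta>0$ for every $R$. We construct a density violating (Q).

*Pasting one piece.* Fix $R$. Let $U_n$ be the union of the closed cubes of the lattice $\ell_n\mathbb Z^d$ that meet $A_n(R)$. Every $x\in U_n$ is within $\sqrt d\,\ell_n$ of some $y\in A_n(R)$, and both $f(x)$ and $g_n(x)$ are within $C\ell_n$ of $g_n(y)$. Since $s_n\ell_n\to0$, for large $n$ we have

$$R/2<r_f\le2s_n\quad\text{and}\quad R/2<r_{g_n}\le2s_n\qquad\text{on }U_n. \tag{15}$$

Let $V_n$ be the part of $U_n$ within distance $\delta_n$ of the faces of the cubes. Then
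$$|V_n|\le2d(\delta_n/\ell_n)|U_n|\le Cs_n^d\ell_n.$$
Choose $\chi_n\in C_c^\infty(\operatorname{int}U_n)$ with $0\le\chi_n\le1$, $\chi_n=1$ on $U_n\setminus V_n$, and $\|D^k\chi_n\|_\infty\le C\delta_n^{-k}$ for $k\le m$. Put $v_n=\chi_n(g_n-f)$.

By (6), $\|D^k(g_n-f)\|_\infty\le C\delta_n^{m-k}$. Leibniz's rule gives $\|v_n\|_m\le C$, with $C$ independent of $n$ and $R$. Also $\int|v_n|\le Cs_n^d\varepsilon_n\to0$.

The function $f+v_n$ lies between $f$ and $g_n$. Thus, for large $n$, both $j(f+v_n)$ and $jg_n$ belong to $Z_{2s_n}$ almost everywhere on $U_n$. By (7),

$$\int_{V_n}\big(\psi[f+v_n]+\psi[g_n]\big)\le2\Gamma(2s_n)|V_n|\to0. \tag{16}$$

On $U_n\setminus V_n$ we have $f+v_n=g_n$. As $\psi$ dominates both $Q_N\psi$ and $|\varphi|$, it follows that

$$\begin{aligned}\int_{U_n}Q_N\psi[f+v_n]&\le\int_{\{R/2<r_{g_n}\le2s_n\}}Q_N\psi[g_n]+o(1),\\ \int_{U_n}|\varphi[f+v_n]|&\ge\int_{A_n(R)}|\varphi[g_n]|-o(1).\end{aligned} \tag{17}$$

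*Pasting infinitely many pieces.* Fix a closed cube $B\subset\{f>0\}$, a function $b\in C_c^\infty(\operatorname{int}B)$ with $\int b=1$, and $c_0>0$ with $c_0|b|\le f/2$.

Choose $R_i$ and $n_i$ recursively. Take $R_i/2$ larger than $i$, $\max_Br_f$ and $2s_{n_1},\dots,2s_{n_{i-1}}$. Take it also so large that the upper limit in (10) at $R_i/2$ is less than $2^{-i}$. By (17), we can then choose $n_i$ so that the corresponding set $U^i$ and function $v^i$ satisfy (15) and
$$\int_{U^i}Q_N\psi[f+v^i]\le2^{-i},\qquad\int_{U^i}|\varphi[f+v^i]|\ge\eta,\qquad\int|v^i|\le c_02^{-i}.$$
By (15), the sets $B,U^1,U^2,\dots$ are disjoint, and each compact subset of $\{f>0\}$ meets only finitely many of them. Define
$$g=f+\sum_iv^i-b\sum_i\int v^i.$$

This is a density with the same positivity set as $f$. The partial sums are bounded in $W^{m,\infty}$, so $g\in\mathcal W$. If $\mathcal F=\mathcal C$, the sum is locally finite and $g\in\mathcal C$. Finally,
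$$\int Q_N\psi[g]\le\int\psi[f]+\int_B\psi[g]+1<\infty,\qquad\int|\varphi[g]|=\infty.$$
This contradicts (Q) and proves (14). □

*Proof of Lemma 3.4.* For an integer $M$, equip $\mathcal F^M=\{g\in\mathcal F:\|g\|_m\le M\}$ with the uniform distance. This space is closed in $\mathcal F$. It is separable, because Lipschitz densities vanish at infinity.

The functions
$$\rho_i(x,u_0)=\big(1-\big|\max\{|x|,1/u_0\}-i\big|\big)_+,\qquad i=0,1,\dots,$$
sum to 1. Let $G_i$ be the lower semicontinuous envelope on $\mathcal F^M$ of $g\mapsto\int(\rho_i\psi)[g]$. With $N=2M+1$, Lemma 3.2(i) gives

$$\int(\rho_iQ_N\psi)[g]\le G_i(g)\le\int(\rho_i\psi)[g]. \tag{18}$$

Put also $G_{-1}(g)=\int e^{-|x|}|D^mg|^2dx$. Convergence in $\mathcal F^M$ implies weak convergence of the $m$th derivatives in $L^2(e^{-|x|}dx)$, so $G_{-1}$ is lower semicontinuous too. Let $G=\sum_{i\ge-1}G_i$. Fix an enumerated countable set $\mathcal D^M\subset\{G<\infty\}$ whose pairs $(g,G(g))$ are dense in the graph of $G$ over $\{G<\infty\}$.

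The estimator is defined as follows. Take the least integer $M$ for which $\widehat f_n$ is at distance less than $\varepsilon_n$ from $\mathcal F^M$. Among the $g\in\mathcal D^M$ with $\|g-\widehat f_n\|_\infty<\varepsilon_n$, let $g_n$ be the first that minimizes $G$ to within $1/n$. If either step is impossible, use a fixed element of $\mathcal F$. This rule is measurable.

Let $f\in\mathcal F_\psi$ and suppose that (9) holds for large $n$. Since each $\mathcal F^M$ is closed, the selected $M$ is eventually $\lceil\|f\|_m\rceil$. By (18), $G(f)<\infty$. The choice of $\mathcal D^M$ then gives, for large $n$,
$$\|g_n-f\|_\infty<2\varepsilon_n,\qquad G(g_n)\le G(f)+1/n.$$
For any set $J$ of indices, apply lower semicontinuity and Fatou's lemma to the terms outside $J$. This gives
$$\limsup_n\sum_{i\in J}G_i(g_n)\le\sum_{i\in J}G_i(f).$$

For $J=\{-1\}$, this turns weak convergence of $D^mg_n$ into strong convergence in $L^2(e^{-|x|}dx)$. Hence $g_n$ approximate $f$. For $J=\{i\ge R\}$, with $R$ a positive integer, (18) gives
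$$\limsup_n\int_{\{r_{g_n}>R\}}Q_N\psi[g_n]\le\int_{\{r_f>R-1\}}\psi[f].$$
The right side tends to zero as $R\to\infty$. □

*Proof of Theorem 3.1.* The implications (C) ⇒ (A) ⇒ (B) are immediate.

*(Q) implies (C).* Take a slow sequence $s_n$ and the estimators $g_n$ of Lemma 3.4. By Lemma 3.3, with probability 1,
$$S_n:=\int_{\{r_{g_n}\le s_n\}}|\varphi[g_n]|\to\int|\varphi[f]|.$$
Let $\widehat s_n$ be the largest integer $s\in[1,n]$ for which
$$\int_{\{r_{\widehat f_n}\le s\}}|\varphi[\widehat f_n]|\le S_n+1/s,$$
and put $\widehat s_n=1$ if there is none. By Lemma 3.1 and (8), every fixed $s$ eventually qualifies. Thus $\widehat s_n\to\infty$.

The functions $\Phi_n=\mathbf 1\{r_{\widehat f_n}\le\widehat s_n\}\varphi[\widehat f_n]$ converge to $\varphi[f]$ in each $L^1(E_R)$, and $\limsup\int|\Phi_n|\le\int|\varphi[f]|$. Consequently,
$$\limsup_n\int|\Phi_n-\varphi[f]|\le2\int_{\mathbb R^d\setminus E_R}|\varphi[f]|.$$
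Letting $R\to\infty$ proves (11).

*(B) implies (Q).* Suppose that (B) holds and that some $g\in\mathcal F$ satisfies
$$A:=1+\int Q_N\psi[g]<\infty,\qquad\int|\varphi[g]|=\infty.$$
Write $\{g>0\}$ as a union of nonoverlapping closed cubes, using unit cubes if $\mathcal F=\mathcal C$. Subdivide each into finitely many cubes, so finely that the absolute values of the integrals of $\varphi[g]$ over the parts sum to at least half the integral of $|\varphi[g]|$. The resulting cubes $B_1,B_2,\dots$ satisfy

$$\sum_i\Big|\int_{B_i}\varphi[g]\Big|=\infty. \tag{19}$$

Apply Lemma 3.2(ii) on $B_i$ with $\theta=\psi$ and $\eta=2^{-i}$, obtaining functions $w_{i,k}$. Put $w_{i,\infty}=0$. For $\kappa$ in the product space $(\mathbb N\cup\{\infty\})^{\mathbb N}$ define
$$g_\kappa=g+\sum_iw_{i,\kappa_i}.$$
This is a density between $g/2$ and $3g/2$. It belongs to $\mathcal F$, since the partial sums are bounded in $W^{m,\infty}$ and the sum is locally finite when $\mathcal F=\mathcal C$.

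By dominated convergence, $\kappa\mapsto g_\kappa$ is continuous into $L^1$. The sets
$$\Lambda_l=\big\{\kappa:\ \mathbb P_{g_\kappa}\{|T_n|\le A+L\}\ge1/2\ \text{ for all }n\ge l\big\}$$
are therefore closed. If all coordinates of $\kappa$ are finite, then $|I(g_\kappa)|\le\int\psi[g_\kappa]\le A$. Hence (B) shows that the sets $\Lambda_l$ cover $\mathbb N^{\mathbb N}$.

By Baire's theorem, some $\Lambda_l$ contains every element of $\mathbb N^{\mathbb N}$ with certain prescribed first $i_0$ coordinates. Being closed, it also contains the sequences with this beginning that have infinite entries.

By (19), there is a finite set $J$ of indices greater than $i_0$ with
$$\Big|\sum_{i\in J}\int_{B_i}\varphi[g]\Big|>2A+2L.$$
Take $\kappa$ with the prescribed beginning and with $\kappa_i=\infty$ exactly for $i\in J$. Then $g_\kappa\in\mathcal F_\psi$, because $J$ is finite, and $|I(g_\kappa)|>A+2L$. Since $\kappa\in\Lambda_l$,
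$$\mathbb P_{g_\kappa}\{|T_n-I(g_\kappa)|\le L\}\le1/2\qquad\text{for all }n\ge l.$$
This contradicts (B). □

*Proof of Theorem 3.2.* (i) The first assertion follows from Lemma 3.2(iii). For the second, by Lemmas 3.1 and 3.3, it suffices to derive (10) for $g_n=\widehat f_n$ from (9).

Let $M=\|f\|_m$ and $r_{\widehat f_n}(x)\le2s_n$. Under the law $K_{h_n}(x-y)\,dy$, the tensor $\zeta(y)=D^mf(y)-D^mf_n(x)$ has mean zero and norm at most $2M$. The point $j\widehat f_n(x)+\zeta(y)$ is within $C(h_n+\varepsilon_n)$ of $jf(y)$. For large $n$ this distance is at most $\ell_n$, and both points lie in $Z_{4s_n}$. Lemma 3.2(iii) gives
$$Q_{2M+1}\psi[\widehat f_n](x)\le(K_{h_n}*\psi[f])(x)+\omega_{4s_n}(\ell_n).$$
For fixed $R$ and large $n$, the inequalities $r_{\widehat f_n}(x)>R$ and $|y-x|\le h_n$ imply $r_f(y)>R/2$. With $N=2M+1$, the integral in (10) is thus at most
$$\int_{\{r_f>R/2\}}\psi[f]+Cs_n^d\,\omega_{4s_n}(\ell_n).$$
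Now (10) follows from (7).

(ii) Integration by parts gives $\int_Y\mu(\xi+D^mw)=\mu(\xi)$ for $w\in C_c^\infty(Y)$. By Jensen's inequality $Q_N\psi=\psi$, so (Q) holds. The failure of nonrandom truncation comes from the fact that smoothing can raise the maximum of $\mu$.

*A planar function.* Let $\chi$ be smooth and nonincreasing, equal to 1 on $[0,3]$ and to 0 on $[4,\infty)$. Let $a$ be smooth with values in $[1/2,1]$, equal to $1/2$ on $[0,1]$ and to 1 on $[2,\infty)$. Put
$$v(r)=\chi(r)\Big(\int_0^r2ta(t)\,dt\Big)^{1/2},\qquad w(y)=-\int_{|y|}^\infty v(r)\,dr,\quad y\in\mathbb R^2.$$
The function $w$ is quadratic near the origin, so $w\in C_c^\infty(\mathbb R^2)$. With $r=|y|$,
$$\det D^2w=\frac{(v^2)'}{2r}\le1.$$
On $2<r<3$ we have $v=(r^2-c_1)^{1/2}$ with $c_1>0$. There $D^2w$ has eigenvalues $r/v$ and $v/r$. It is thus positive definite, has determinant 1, and is not constant on any open set. By strict concavity of $\log\det$, its average against any continuous probability density supported in this annulus has determinant greater than 1.

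*General $d$ and $m$.* Let $\tau_i$ be translation by $10\cdot2^i$ in the first coordinate. The function $\widetilde w=\prod_{i=1}^{m-1}(1-\tau_i)w$ is a sum of translates of $\pm w$ with disjoint supports, one of which is $w$. Each factor $1-\tau_i$ is $\partial_1$ composed with integration over a segment. Hence $\widetilde w=\partial_1^{m-1}\phi$ for some $\phi\in C_c^\infty(\mathbb R^2)$. Set
$$W(y)=\partial_1\phi(y_1,y_2)\,\chi(|(y_3,\dots,y_d)|).$$
Then $\int W=0$ and $\mu(D^mW)=\chi^2\det D^2\widetilde w\le1$. For small $t$, the preceding step gives $\mu(D^m(K_t*W))>1$ at some point. Replacing $W$ by $t^{-m}W(t\,\cdot)$, we obtain, for some $\eta>0$,

$$\mu(D^mW)\le1\ \text{ everywhere},\qquad\mu(D^m(K*W))>1+2\eta\ \text{ on a nonempty open set}. \tag{20}$$

Choose $L$ so that $W$ and $K*W$ are supported in $(-L/2,L/2)^d$.

*The density.* Normalize and dilate $\sum_{i\ge1}8^{-di}\chi(4^{-i}|x|)$ to obtain a smooth $f_0\in\mathcal C$ with $\mu(D^mf_0)\le1$. There are disjoint closed cubes $B_i$, tending to infinity and with $|B_i|\to\infty$, on which $f_0$ equals constants $b_i>0$.

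Choose increasing $n_i$ so large that, with $h=h_{n_i}$,
$$h^m\|W\|_\infty\le b_i/2,\qquad\varepsilon_{n_i}\le b_i/4,\qquad s_{n_i}\ge\max\Big\{4/b_i,\ \max_{B_i}|x|\Big\}.$$
Require also that at least half of $B_i$ can be filled with nonoverlapping cubes of side $Lh$ lying at distance at least $h$ from $\partial B_i$. For every $i$ and every center $x_0$ of such a cube, add $h^mW((x-x_0)/h)$ to $f_0$.

The result is a smooth $f\in\mathcal C$ with $\varphi[f]=0$. On each small cube in $B_i$,
$$D^mf_{n_i}(x)=\big(D^m(K*W)\big)\big((x-x_0)/h\big).$$
By (9) and (20), with probability 1 and for large $i$, the truncation set contains $B_i$, and $\mu(D^m\widehat f_{n_i})>1+\eta$ on a fixed positive fraction of $B_i$. Hence $I(\widehat f_{n_i},s_{n_i})\to\infty$. □

*Proof of Corollary 3.1.* In checking (Q) we may enlarge $N$ so that $N\ge\|g\|_m$. Since $Q_N|aF|=|a|Q_N|F|$, inequality (12) implies (Q).

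Conversely, suppose that $|\xi_i|\le N$ and $|F(\xi_i)|>2^iQ_N|F|(\xi_i)$ for all $i$. Choose $W_i\in C_c^\infty$, depending linearly on $\xi_i$, with $\int W_i=0$ and $D^mW_i=\xi_i$ near 0. Take $f_0$ and $B_i$ from the preceding proof, and let $x_i$ be the center of $B_i$.

For sufficiently small $t_i$, the function $g=f_0+\sum_it_i^mW_i((\cdot-x_i)/t_i)$ belongs to $\mathcal C$, and $D^mg=\xi_i$ on a ball $O_i\subset B_i$. Choose a continuous $a(x)\ge0$ vanishing outside these balls, with $\int_{O_i}a=1/|F(\xi_i)|$. Then $g$ violates (Q). □

*Proof of Theorem 3.3.* Put $\alpha=1-d/p$ and decrease $\gamma$ so that $\gamma<\alpha\beta$. By Morrey's inequality, the $W^{m,p}$ norm controls the $C^{0,\alpha}$ norms of all derivatives of order less than $m$. A bounded sequence that converges uniformly therefore does so together with these derivatives, and it converges weakly in $W^{m,p}$. We give the changes needed in each step above.

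*Local convergence.* The stochastic part of Lemma 3.1 used only boundedness of $f$, and now $\|f_n-f\|_\infty=O(h_n^\alpha)$. Thus (9) holds, and $D^m\widehat f_n\to D^mf$ in $L^p_{\rm loc}$. By (13) and Vitali's theorem, (8) holds whenever the lower derivatives converge uniformly and the highest converge in $L^p_{\rm loc}$.

*Necessity.* On $B_i$, dominated convergence gives a finite $N_i$ with
$$\int_{B_i}Q_{N_i}\psi[g]\le\int_{B_i}Q_\infty\psi[g]+2^{-i}.$$
The proof of Lemma 3.2(ii) applies with this $N_i$. Vitali's theorem replaces bounded convergence, since $z^l\to jg$ in $L^p(B_i)$. Take $A=2+\int Q_\infty\psi[g]$. By (13), the partial sums defining $g_\kappa$ have $m$th derivatives bounded in $L^p$. They lie between $g/2$ and $3g/2$, so $g_\kappa\in W^{m,p}$ by (6). The category argument is unchanged.

*Lemma 3.4.* We use the following part of the relaxation theorem of Braides, Fonseca and Leoni (2000); see Acerbi and Fusco (1984) for $m=1$. If $\theta$ is continuous, $0\le\theta\le C(1+|\xi|^p)$, and $g_k\to g$ weakly in $W^{m,p}(B)$ on a cube $B$, then
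$$\int_BQ_\infty\theta(jg)\le\liminf_k\int_B\theta(jg_k).$$
On a cube in $\{g>0\}$, this applies to $\rho_i\psi$ multiplied by a cutoff in $(x,u)$. It gives (18) with $N=\infty$.

Define $\mathcal F^M$ by the $W^{m,p}$ norm and take $G_{-1}(g)=\int|D^mg|^p$. The same selection rule gives densities $g_n$, bounded in $W^{m,p}$, which satisfy $\|g_n-f\|_\infty=O(\varepsilon_n)$ and (10) with $N=\infty$. Uniform convexity of $L^p$ gives $D^mg_n\to D^mf$ in $L^p$.

*Lemma 3.3 for these $g_n$.* Redefine $\delta_n=\varepsilon_n^{(1-1/p)/m}$, $\ell_n=\delta_n^{1/2}$ and $\Gamma(s)=1+\max_{Z_s}c$. Choose $s_n\to\infty$ with $s_n^{d+1}\ell_n^\alpha\Gamma(4s_n)\to0$. Then (15) follows from Hölder continuity, for any translate of the lattice.

Since $\|g_n-f\|_1\le2$, we have $\|g_n-f\|_p=O(\delta_n^m)$. By (6), the functions
$$H_n=|D^mf|^p+\sum_{k=0}^m\delta_n^{(k-m)p}|D^k(g_n-f)|^p$$
have bounded integrals. Averaging over translations, as in De Giorgi's slicing argument, we can position the lattice so that $\int_{V_n}H_n\le C\ell_n$.

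Leibniz's rule bounds $v_n$ in $W^{m,p}$, and hence bounds its lower derivatives uniformly. The left side of (16) is therefore at most
$$C\Gamma(2s_n)\int_{V_n}(1+H_n)\to0.$$
So (17) and the construction of $g$ remain valid.

Finally, $Q_\infty\psi\ge|\xi|^p$ by Jensen's inequality, which gives $\int_{U^i}|D^m(f+v^i)|^p\le2^{-i}$. The partial sums defining $g$ thus converge in $L^1$ and have $m$th derivatives bounded in $L^p$. By the Gagliardo–Nirenberg inequality, $g\in W^{m,p}$, and we reach the same contradiction. The construction of $\widehat s_n$ now proves (C). □

## 5 Some Examples

We take $\psi=|\varphi|$ unless stated otherwise, and call $I$ *estimable* when (A) holds.

**(i)** If $|\varphi|$ is convex in $\xi$, then $Q_N\psi=\psi$ and (Q) holds. With $m=1$ this covers
$$\int\frac{|Df|^{2k}}{f}\quad(k\ge1),\qquad\int f^\delta\log f\quad(0<\delta\le1),\qquad\int|x|^q|Df|^2\quad(q\ge0).$$
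By Theorem 3.2(i), estimator (3) with a slow sequence is strongly consistent at every Lipschitz density for which the integral converges absolutely. The density may vanish, and no lower envelope or moment condition is needed.

Also, any integrand of order $m$ can be regarded as one of order $m+1$ that does not depend on the highest derivative. One extra bounded derivative therefore makes every functional (1) estimable.

**(ii)** Let $d=m=1$, $\mathcal F=\mathcal C$ and
$$I(f)=\int x^2\sin^2\big(f'(x)\big)\,dx,\qquad\psi=\varphi+|\xi|.$$
The first two derivatives of $\varphi$ in $\xi$ are bounded by $2x^2$. Every $f\in\mathcal F_\psi$ is bounded and has a bounded, continuous, integrable derivative. These are the hypotheses on $\varphi$ and $f$ in Theorem 3.1(i) of Nadaraya and Sokhadze (2014).

Each $\xi$ is an average of two adjacent multiples of $\pi$, so $\operatorname{co}_\pi\psi\le|\xi|$. The density proportional to $(2+\sin x^3)(1+x^2)^{-7/4}$ has an integrable derivative, but $I$ is infinite for it. Hence no consistent estimator exists.

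The cited theorem therefore needs a further hypothesis. Its proof uses an $O(h_n)$ bias bound for $f^{(m)}$, which is valid when $f^{(m)}$ is Lipschitz.

**(iii)** For $d=1$ and a nonzero polynomial $F$, inequality (12) holds exactly when $F$ has at most one distinct real root. With two roots, the convex envelope of $|F|$ vanishes between them. Otherwise $|F|$ is comparable on compact intervals to a constant or to $|\xi-\xi_0|^k$.

For a single weight, (Q) can hold although (12) fails. Let $m=1$ and $\varphi=\xi(\xi-1)$. Then $Q_N\psi\ge\max(-\xi,0)$. A bounded function whose derivative has an integrable negative part has an integrable derivative. Thus $\int f'(f'-1)$ is estimable.

In contrast, $\int f'\big((f')^2-1\big)$ is not estimable. Here $\operatorname{co}_2\psi=0$ on $[-1,1]$. A suitable dilation $g_*$ of the density proportional to $(2+\sin x^3)/(1+x^2)$ has $|g_*'|\le1/2$ and $g_*'\notin L^1$, so it violates (Q).

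**(iv)** Let $d=2$, $m=1$, and consider the off-diagonal entry of the Fisher information matrix,
$$I(f)=\int\frac{\partial_1f\,\partial_2f}{f}.$$
Since $\xi$ is the midpoint of $(2\xi_1,0)$ and $(0,2\xi_2)$, we have $\operatorname{co}_N\psi=0$ for $|\xi|\le N$. The density $g_*(x_1)g_*(x_2)$ violates (Q). This entry is therefore not estimable when only its own integral is known to converge absolutely. It is estimable when the trace of the matrix is known to be finite, that is, for $\psi=|\xi|^2/u_0$.

For $d=m=2$ and $I(f)=\int|\det D^2f|$, the convex envelope vanishes in the same way, after diagonalizing $\xi$. The integral is infinite for the density constructed in the proof of Theorem 3.2(ii), so the convex version of (Q) fails. Yet $Q_N\psi=\psi$, and $I$ is estimable. Quasiconvexity in Theorem 3.1 therefore cannot be replaced by convexity.
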